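\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\alg}{\textsc{LOPHIM}}
\newcommand{\Nb}{\bar N}
\allowdisplaybreaks

\title{Latency-Optimal Parallel Standard, Karatsuba, Toom-Cook and Hybrid Integer Multiplication in the Distributed Memory Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \alg{}, a distributed-memory algorithm for recursive integer multiplication. It executes any recursion tree that is fixed in advance and built from a fixed finite family of standard, Karatsuba and Toom-Cook steps. Different recursive calls may use different steps. For $n$-digit factors in a fixed base, it runs on $P$ processors with $M\ge c\lceil n/P\rceil$ words each, where $c$ is a constant.

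For a uniform recursion of exponent $\omega$ and $2\le P\le n^\omega$, its computational cost is $O(n^\omega/P+\log P)$, its bandwidth cost is $O(n^\omega/(PM^{\omega-1})+n/P^{1/\omega}+\log P)$, and its latency is $O(n^\omega/(PM^\omega)+\log P)$. The multiplicative $\log^2P$ latency overhead of De Stefani's standard and Karatsuba algorithms thus becomes an additive $\log P$, which every oblivious algorithm with balanced input must pay.

For every recursion tree, uniform or not, and for $P$ between a constant and the number of leaves, we prove lower bounds that match all three costs up to constant factors. They apply to executions with balanced input and no recomputation, in which distinct branches of the recursion are disjoint and have non-degenerate operands.
\end{abstract}

\section{Introduction}\label{sec:intro}
Multiplication of long integers underlies much of cryptography and computer algebra. The standard algorithm spends $\Theta(n^2)$ digit operations on $n$-digit factors. Karatsuba's algorithm~\cite{KO} lowers the exponent to $\log_23$, and the Toom-$k$ algorithms~\cite{Toom,Cook} lower it to $\log_k(2k-1)$. Methods based on the Fourier transform~\cite{SS,HvdH} are asymptotically faster, but the recursive algorithms are preferred over a wide range of sizes. They are usually combined into \emph{hybrid} algorithms, in which each recursive call selects its own splitting rule.

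On a machine with $P$ processors, each with $M$ words of private memory, arithmetic is only one part of the running time. One also pays for the words transmitted (the \emph{bandwidth cost}) and for the messages that carry them (the \emph{latency}). For the standard and Toom-$k$ algorithms, with exponent $\omega$, Bilardi and De Stefani~\cite{BD} and De Stefani~\cite{DS19} proved bandwidth lower bounds, together with a latency lower bound of $\Omega(n^\omega/(PM^\omega))$.

De Stefani~\cite{DS20} then gave parallel standard and Karatsuba algorithms, COPSIM and COPK. For $P\le n$ and $M=\Omega(n/P+\log P)$ they have optimal computational and bandwidth cost, and latency
\[
O\Big(\Big(1+\frac{n^\omega}{PM^\omega}\Big)\log^2P\Big).
\]
That paper asks whether the factor $\log^2P$ can be removed or the lower bound raised, and proposes an extension to Toom-$k$. In this work we remove the factor and show that an additive $\Theta(\log P)$ takes its place. We also go beyond uniform recursions, and give matching bounds for each individual hybrid recursion tree over a fixed finite family of splitting rules.

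\paragraph{Related work}
COPSIM and COPK follow the CAPS algorithm for Strassen's matrix multiplication~\cite{CAPS} (see also~\cite{MT}). They take depth-first steps until a subproblem fits in memory, and then take $\Theta(\log P)$ breadth-first steps. One logarithmic factor comes from repeating the breadth-first descent for every such subproblem. The other comes from propagating carries at every level. Interleaving the two kinds of step is considered in~\cite{CAPS} as a way to gain constant factors.

Nissim, Schwartz and Spiizer~\cite{NSS} parallelize uniform Toom-$k$ by the same traversal, with lazy interpolation~\cite{BKV}, as the basis of their fault-tolerant algorithms. That traversal retains the first logarithmic factor. We know of no earlier limited-memory parallel Karatsuba or Toom-Cook algorithm that avoids it. For classical matrix multiplication, shifting replicated blocks makes the logarithm additive~\cite{SD}. That method relies on the freedom to reorder a plain sum of products.

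Lower bounds for non-uniform hybrid algorithms appear in~\cite{DS19}. We are not aware of parallel algorithms attaining such bounds on non-uniform trees. General space-efficient schedulers~\cite{BGM} allow extra space proportional to $P$ times the depth of the computation, which here would again cost a logarithmic factor.

Our arithmetic tools are known ones. They are signed digits~\cite{Av}, redundant representations inside recursive multipliers~\cite{LV}, postponing the divisions of Toom-Cook interpolation~\cite{GL}, recursive doubling~\cite{KS}, and division by a precomputed reciprocal~\cite{GM}. The lower bounds use combinatorial rectangles~\cite{Yao}, in the tradition of cut arguments for multiplier circuits~\cite{BK}.

\paragraph{Our contributions}
We call our algorithm \alg{} (Latency-Optimal Parallel Hybrid Integer Multiplication). We write $T$, $BW$ and $L$ for the computational cost, the bandwidth cost and the latency. The base is constant, executions are oblivious, and preparing the input-independent schedule is not charged (Section~\ref{sec:prelim}).
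\begin{itemize}[leftmargin=*]
\item For uniform recursions, \alg{} has no multiplicative latency overhead.
\begin{theorem}[Standard, Karatsuba and Toom-$k$ multiplication]\label{thm:uniform}
Fix the standard recursion ($\omega=2$), Karatsuba's ($\omega=\log_23$), or Toom-$k$ for a constant $k$ ($\omega=\log_k(2k-1)$). There is a constant $c$ such that, for all $2\le P\le n^\omega$ and $M\ge c\lceil n/P\rceil$, \alg{} multiplies two $n$-digit integers by this recursion with
\begin{align*}
T&=O\Big(\frac{n^\omega}{P}+\log P\Big),\\
BW&=O\Big(\frac{n^\omega}{PM^{\omega-1}}+\frac{n}{P^{1/\omega}}+\log P\Big),\\
L&=O\Big(\frac{n^\omega}{PM^{\omega}}+\log P\Big).
\end{align*}
\end{theorem}
For $P\le n$ the logarithms in $T$ and $BW$ are absorbed, so these costs agree with those of~\cite{DS20}. The term $\log P$ is necessary for every oblivious algorithm with balanced input (Theorem~\ref{thm:log}). The conditions $P\le n$ and $M\ge\log_2P$ are no longer needed: for $P\ge n$, a constant number of digits per processor suffices.

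\item For an arbitrary recursion tree, one counting function determines all three costs. Let $N(m)$ be the number of maximal subproblems of size at most $m$. Let $W=N(1)$ be the number of leaves, and let $m^*$ be the largest integer $m$ with $N(m)\ge P$.
\begin{theorem}[Optimality on every recursion tree]\label{thm:hybrid}
Fix a finite family of splitting schemes (Section~\ref{sec:plans}). There is a constant $c$ such that, for every recursion tree over the family, every $2\le P\le W$ and every $M\ge c\lceil n/P\rceil$, \alg{} executes the tree with
\[
T=O\Big(\frac WP+\log P\Big),\quad
BW=O\Big(\frac{\mu N(\mu)}P+\log P\Big),\quad
L=O\Big(\frac{N(\mu)}P+\log P\Big),
\]
where $\mu=\min\{M,m^*\}$. If $P$ exceeds a suitable constant, each of these bounds is optimal up to a constant factor among executions, with balanced input and without recomputation, of circuits that implement the tree in the sense of Definition~\ref{def:impl}. \alg{} is such an execution. No constant depends on the tree.
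\end{theorem}
\end{itemize}

\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes the model and the class of algorithms. Section~\ref{sec:overview} outlines the strategy, and Section~\ref{sec:components} develops the subroutines. Section~\ref{sec:alg} describes and analyzes \alg{}. Section~\ref{sec:lower} proves the lower bounds and completes the proofs of Theorems~\ref{thm:uniform} and~\ref{thm:hybrid}.

\section{Preliminaries}\label{sec:prelim}
The factors $A$ and $B$ are nonnegative integers with $n\ge2$ digits in a fixed base $s\ge2$. A word holds one digit, and an operation computes one digit as a function of at most two digits. As in~\cite{DS20}, the $P$ processors are fully connected and each has $M$ words of private memory. A message may carry up to $M$ words.

\subsection{Data layout}
\alg{} starts with the $i$-th block of $\lceil n/P\rceil$ digits of each factor, if there is one, on processor $i$. It ends with the $i$-th block of $2\lceil n/P\rceil$ digits of $AB$ on processor $i$. Input and output use ordinary base-$s$ digits.

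For the lower bounds we allow any \emph{balanced} input. This means that each input digit starts on one processor, and each processor holds at most $\alpha\lceil n/P\rceil$ digits of each factor, for a constant $\alpha\ge1$.

\subsection{Algorithmic performance metrics}
Executions are \emph{oblivious}: the operations and the communication pattern do not depend on the values of $A$ and $B$. An execution is therefore a schedule for a circuit, or computational DAG, as in~\cite{BD,DS19}. Only data and operations on data are counted. The program, including addresses and input-independent constants, is not charged.

An execution consists of rounds. In a round, each processor computes locally and then sends or receives at most one message. We use three costs:
\begin{itemize}[nosep]
\item $T$ is the sum, over the rounds, of the largest number of operations of a processor;
\item $BW$ is the sum, over the rounds, of the length of the longest message;
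\item $L$ is the number of rounds in which a message is sent.
\end{itemize}
These quantities bound from above the critical-path costs used in~\cite{DS20}.

\subsection{Hybrid integer multiplication algorithms}\label{sec:plans}
A \emph{scheme} consists of integers $k\ge2$ and $r$ with $2k-1\le r\le k^2$, integer matrices $U,V$ without zero rows, and a rational matrix $Z$, such that
\begin{equation}\label{eq:scheme}
\Big(\sum_{j<k}x_j\xi^j\Big)\Big(\sum_{j<k}y_j\xi^j\Big)
=\sum_{t=0}^{2k-2}\xi^t\sum_{i=1}^rZ_{ti}\Big(\sum_{j<k}U_{ij}x_j\Big)\Big(\sum_{j<k}V_{ij}y_j\Big)
\end{equation}
holds identically. The standard, Karatsuba and Toom-$k$ steps have $(k,r)=(2,4)$, $(2,3)$ and $(k,2k-1)$, respectively. We fix a finite family of schemes. Let $K$ be its largest $k$, and let $1+\varepsilon\in(1,2]$ be its smallest exponent $\log_kr$. Constants in upper bounds depend only on $s$ and on the family.

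A \emph{recursion tree} is an ordered tree in which each node $v$ has a real \emph{size} $n_v$. The root has size $n$. A node with $n_v>1$ is labeled by any scheme of the family and has $r$ children of size $n_v/k$. A node with $n_v\le1$ is a leaf. All sizes exceed $1/K$, and sizes at least halve along each edge. The tree is \emph{uniform} if it uses a single scheme. These trees include the non-uniform, non-stationary strategies of~\cite{DS19} that use finitely many Toom-Cook schemes, with standard multiplication carried out recursively.

For $m\ge1$, the \emph{$m$-cut} is the set of maximal (closest to the root) nodes of size at most $m$, and $N(m)$ is its cardinality. We write $N_v(m)$ and $W_v=N_v(1)$ for the same quantities in the subtree of $v$.

\begin{lemma}\label{lem:growth}
The following hold in every recursion tree.
\begin{enumerate}[label=(\alph*),nosep]
\item If $1\le m<n_v$, then $(n_v/m)^{1+\varepsilon}\le N_v(m)\le(Kn_v/m)^2$.
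\item If $1\le m\le m'$, then $N(m')\le N(m)\le(Km'/m)^2N(m')$.
\item The sizes of all nodes in the subtree of $v$ sum to at most $3W_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $k^{1+\varepsilon}\le r\le k^2$, replacing a node by its children cannot decrease $\sum n_u^{1+\varepsilon}$ and cannot increase $\sum n_u^2$. The nodes counted by $N_v(m)$ have sizes in $(m/K,m]$, which gives~(a). Applying (a) to those nodes of the $m'$-cut that are larger than $m$ gives~(b). Finally, $r/k\ge3/2$, so induction from the leaves bounds the sum in (c) by $3W_v-2n_v$.
\end{proof}

For $2\le P\le W$ the number $m^*$ exists and is smaller than $n$. Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:mstar}
P\le N(m^*)<4K^2P,\qquad m^*\ge\max\{1,\lfloor n/P\rfloor\}\ge\frac n{2P},\qquad P\le(Kn)^2.
\end{equation}
The upper bound on $N(m^*)$ uses (b) with $m'=m^*+1$.

\subsection{Communication lower bounds for integer multiplication algorithms}\label{sec:known}
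The bounds of~\cite{BD,DS19} for the standard and uniform Toom-$k$ algorithms are the benchmark used in~\cite{DS20}. Their memory-dependent bounds are $BW=\Omega(n^\omega/(PM^{\omega-1}))$ and $L=\Omega(n^\omega/(PM^\omega))$. Their memory-independent bound, for balanced input, is $BW=\Omega(n/P^{1/\omega})$. These are exactly the communication terms of Theorem~\ref{thm:uniform} other than $\log P$.

Those results allow recomputation, but assume that intermediate integers are held in ordinary digits. \alg{} uses a redundant representation. In Section~\ref{sec:lower} we therefore prove lower bounds for a class that contains it. None of our proofs depends on the cited bounds.

\section{Overview on algorithm strategy}\label{sec:overview}
The algorithm moves data in packets of $O(b)$ words, where $b=\Theta(\mu)$. As long as only $O(P)$ packets exist, a parallel step on packets takes $O(1)$ rounds. The aim is to finish in $O(N(b)/P+\log P)$ such steps. There are three obstacles.

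\begin{itemize}[leftmargin=*]
\item \textbf{Carries and divisions.} Both make a digit depend on distant digits. We use signed limbs and let every call return a known multiple of its product, so that all operations inside the tree are local. Carries and denominators are removed once, at the end. The final divisor can have $\Theta(\log n)$ digits, so even one remainder may not fit in a processor. When that happens, there is either time or there are processors to spare.

\item \textbf{Unequal subproblems.} In a hybrid tree, two subproblems of equal size can differ polynomially in work. The work of one of them may also be concentrated at the end of a long path. We regroup each subproblem of the $b$-cut into a complete binary tree of jobs, using a measure that controls work and data volume together.

\item \textbf{Repeated descents.} We process the jobs of height $h$ in batches that span about $P(h+1)^2$ leaves. The numbers of batches then form a convergent series. The data per leaf decrease geometrically with $h$, so the memory requirements form a convergent series as well.
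\end{itemize}

Throughout Sections~\ref{sec:components} and~\ref{sec:alg}, $b$ is a positive integer such that
\begin{equation}\label{eq:b}
b\ge\frac n{2P}\qquad\text{and}\qquad\Nb:=N(b)\ge P\ge2.
\end{equation}
In particular $b<n$. Put $\tau=W/\Nb$. Every node $v$ of the $b$-cut has $W_v\ge n_v^{1+\varepsilon}>(b/K)^{1+\varepsilon}$. Together with Lemma~\ref{lem:growth}(a), this gives
\begin{equation}\label{eq:tau}
b\le b^{1+\varepsilon}=O(\tau),\qquad\tau\le W/P,\qquad\Nb\le(2KP)^2.
\end{equation}

\section{Parallel algorithmic components}\label{sec:components}

\subsection{Packet programs with distributed memory}
A \emph{packet} is a list of $O(b)$ words. A \emph{packet program} is a sequence of \emph{steps}, each consisting of independent \emph{tasks}. A task reads $O(1)$ packets that exist at the start of the step, uses $O(b)$ words of workspace, and writes at least one and at most $O(1)$ new packets. Each packet is read by $O(1)$ tasks in a step. Packets may be discarded between steps.

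The \emph{width} of a program is the largest number of packets that exist at once, counting those being written. The \emph{length} of a step is the size of the largest packet it reads or writes. Its \emph{duration} is the largest number of operations in one of its tasks.

\begin{lemma}\label{lem:packets}
Consider a packet program of width $O(P)$. Suppose that its initial packets, and the packets written by its last step, have prescribed locations, $O(1)$ per processor. The program can be executed with $O(b)$ words per processor, and with $L$, $BW$ and $T$ at most a constant times its number of steps, total length and total duration, respectively.
\end{lemma}
\begin{proof}
Let the width be at most $\kappa P$, with $\kappa$ an integer constant, and give each processor $\kappa$ packet slots. In each step, assign the new packets to free slots. In the last step, assign them instead to $O(1)$ extra slots at their prescribed locations. A step has at most $\kappa P$ tasks, and we assign at most $\kappa$ to each processor.

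The transfers from slots to tasks form a multigraph of bounded degree on the processors. Greedy edge coloring splits it into $O(1)$ matchings, each of which takes one round. The processors then run their tasks, and the outputs travel to their slots in the same way.
\end{proof}

We say that a packet program is \emph{within budget} if it has width $O(P)$ and
\[
O(\Nb/P+\log P)\text{ steps},\quad
\text{total length }O(b\Nb/P+\log P),\quad
\text{total duration }O(W/P+\log P).
\]
A first example is \emph{repacking} a string of $O(n)$ digits from one block size to another, both between $\Omega(\lceil n/P\rceil)$ and $O(b)$. Double or halve the block size at each step, with one last step to reach the exact size. Since $b<n$, this takes $O(\log P)$ steps. The lengths and durations form geometric series with sum $O(b)$, so repacking is within budget.

\subsection{Local evaluation and interpolation}\label{sec:local}
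Choose a positive integer $\Delta$ such that $\Delta Z$ is integral for every scheme. Passing to a multiple, we may assume $\Delta=s^z\Delta_0$ with $\gcd(s,\Delta_0)=1$. Let $\Gamma$ bound the sum of the absolute values of the entries of each of the matrices $U$, $V$ and $\Delta^{\lceil\log_2K\rceil}Z$. Fix $g\ge4$ such that $\beta=s^g>2\Gamma+1$.

A \emph{limb} is an integer $x$ with $|x|<\beta$. It is stored as the $g$ digits of $x\bmod\beta$ together with a sign digit, equal to $1$ if $x<0$ and to $0$ otherwise. A string of limbs $(x_i)$ represents $\sum_ix_i\beta^i$. This value is a linear function of the stored digits.

To \emph{normalize} a string of integers $y_i$ with $|y_i|\le\Gamma\beta$, write $y_i=\beta c_i+r_i$ with $-\beta/2\le r_i<\beta/2$. Then put $x_i=r_i+c_{i-1}$, reading missing terms as zero. We have $|x_i|\le\beta/2+\Gamma+1/2<\beta$. The result is therefore a limb string with the same value and one more position.

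Each node $v$ receives operands $A_v,B_v$ of $q_v$ limbs, and returns a limb string for
\[
R_v=\Delta^{e_v}A_vB_v,\qquad e_v=\max\{0,\lceil\log_2n_v\rceil\}.
\]
The root receives $A$ and $B$, cut into $\lceil n/g\rceil$ limbs. A leaf multiplies its operands directly. An internal node $v$ with children $u_1,\dots,u_r$ performs two operations.
\begin{enumerate}
\item \textbf{Evaluation.} Let $q'_v=\lceil q_v/k\rceil$. Pad $A_v$ with zeros and cut it into $k$ pieces $A_{v,j}$ of $q'_v$ limbs. Form $\sum_jU_{ij}A_{v,j}$ limb by limb, and normalize it to obtain $A_{u_i}$. Obtain $B_{u_i}$ in the same way from $V$. Thus $q_{u_i}=q'_v+1$.
\item \textbf{Interpolation.} Form
\[
\sum_{t,i}\Delta^{e_v-e_{u_i}}Z_{ti}\,\beta^{tq'_v}R_{u_i}
\]
limb by limb, treating the powers of $\beta$ as shifts. Normalize it to obtain $R_v$.
\end{enumerate}

\begin{lemma}\label{lem:local}
This recursion is correct, and the operands and result of $v$ have $O(n_v)$ words. In evaluation and interpolation, limb $i$ of an output is computed by its own circuit of constant size from input limbs at positions $i+o$, where $o$ ranges over $O(1)$ offsets independent of $i$. One processor can execute the subtree of $v$ with $O(W_v)$ operations and $O(n_v)$ words.
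\end{lemma}
\begin{proof}
We have $1\le e_v-e_{u_i}\le\lceil\log_2K\rceil$. The interpolation coefficients are therefore integers, and every string being normalized has entries at most $\Gamma\beta$ in absolute value. Correctness follows by induction from~\eqref{eq:scheme} with $\xi=\beta^{q'_v}$.

Induction from the root gives $n_v/g\le q_v\le n_v/g+4$. The result of an internal node $v$ is at most $(2k-2)q'_v+1=O(n_v)$ limbs longer than the longest result of a child. Summing along a path shows that it has $O(n_v)$ limbs. Locality is immediate from the definitions. A depth-first traversal stores $O(n_u)$ words for each node $u$ on the current path, and Lemma~\ref{lem:growth}(c) bounds its operations.
\end{proof}

\subsection{Parallel carry resolution and division with distributed memory}
Let $e=\lceil\log_2n\rceil$. The root returns $\Delta^eAB$. By~\eqref{eq:mstar}, $\log P=O(e)$.

\begin{lemma}\label{lem:finish}
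Given the result of the root in packets of $b$ limbs, a packet program within budget produces the digits of $AB$ in blocks of $2\lceil n/P\rceil$.
\end{lemma}
\begin{proof}
There are $O(n/b)=O(P)$ packets. Consider a packet of value $Y$, with $|Y|<\beta^b$, and an incoming borrow $f\in\{0,1\}$. Its ordinary digits are those of $(Y-f)\bmod\beta^b$, and its outgoing borrow is $1$ exactly when $Y<f$. Each packet thus defines a map from $\{0,1\}$ to itself.

We compose all prefixes of these maps by recursive doubling: in step $t$, position $i$ combines its map with that of position $i-2^t$. This takes $O(\log P)$ steps of constant length and duration. Computing the maps and applying the borrows take $O(1)$ steps of length and duration $O(b)$. One more such step drops the lowest $ze$ digits. We obtain, in blocks $X_i$ of $b$ digits, the integer
\[
X=D\cdot AB,\qquad D=\Delta_0^{\,e}.
\]
If $\Delta_0=1$, only repacking remains. Assume $\Delta_0>1$.

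The following procedure divides $X$ by a known integer $D'$ of $d=O(b)$ digits. Compute $y_i=X_i\bmod D'$. For $t=0,1,\dots$, simultaneously replace each $y_i$ by
\[
\big(y_i+(s^{b2^t}\bmod D')\,y_{i+2^t}\big)\bmod D',
\]
reading missing terms as zero. After $O(\log P)$ steps we have $y_i=\lfloor X/s^{bi}\rfloor\bmod D'$. Block $i$ of the quotient is then $\lfloor(s^by_{i+1}+X_i)/D'\rfloor$. With schoolbook arithmetic inside the tasks, the total length is $O(b+d\log P)$ and the total duration is $O(bd+d^2\log P)$.

Put $C=\max\{3,1/\varepsilon\}$. We distinguish three cases.

\emph{Case 1: $b\ge e^C$.} Apply the procedure once, with $D'=D$ and $d=O(e)$. Its total length is $O(b+e^2)=O(b)$. Its total duration is $O(be+e^3)=O(b^{1+\varepsilon})$. By~\eqref{eq:tau}, this is within budget.

\emph{Case 2: $\Nb/P\ge e^2$.} Apply the procedure $e$ times with the constant divisor $\Delta_0$. This takes $O(e^2)=O(\Nb/P)$ steps, each of length and duration $O(b)$. Since $b\Nb/P=O(W/P)$, this is within budget.

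\emph{Case 3: $b<e^C$ and $\Nb/P<e^2$.} By Lemma~\ref{lem:growth}(a), $P>(n/e^C)^{1+\varepsilon}/e^2$. Hence $ne^2=O(P)$ and $e=O(\log P)$. Repack $X$ into single digits $X[j]$. It suffices to give a division circuit of size $O(ne^2)$, depth $O(e)$ and bounded fan-out. Evaluating such a circuit level by level, with one task per gate, is within budget.

The circuit first computes all the sums
\[
S_i=\sum_{j\ge i}X[j]\,(s^j\bmod D).
\]
They are smaller than $s^w$ for some $w=O(e)$. Each summand is produced by an array multiplier of size $O(e^2)$ and depth $O(e)$. Keep every partial sum as a pair of $w$-digit numbers that add up to it modulo $s^w$. Two carry-save additions combine two such pairs, in constant depth and size $O(e)$. Recursive doubling thus produces all the $S_i$, as pairs, in depth $O(e)$ and size $O(ne^2)$.

Since $s$ is invertible modulo $D$, we have
\[
\rho_i:=\lfloor X/s^i\rfloor\bmod D=\big((s^{-i}\bmod D)\,S_i\big)\bmod D.
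\]
Digit $i$ of $X/D$ is $\lfloor(s\rho_{i+1}+X[i])/D\rfloor$. Each digit therefore needs $O(1)$ further additions, subtractions, multiplications and divisions by $D$, on numbers of $O(e)$ digits. A division by $D$ reduces to multiplication by a constant, because
\[
\lfloor y/D\rfloor=\big\lfloor y\,\lceil s^t/D\rceil/s^t\big\rfloor\qquad\text{for integers }0\le y<s^t/D.
\]
Ripple adders and array multipliers perform these operations with bounded fan-out, in size $O(e^2)$ and depth $O(e)$. This completes the circuit.

In all three cases, a final repacking gives the required blocks.
\end{proof}

\section{\alg{}: Latency-Optimal Parallel Hybrid Integer Multiplication}\label{sec:alg}
We group the operations of Section~\ref{sec:local} into a tree of \emph{jobs}. \emph{Opening} an internal job computes the operands of its children from its own operands. \emph{Closing} it computes its result from their results. A leaf job is \emph{run} in a single task.

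Every node of size greater than $b$ is a \emph{large job}. The subtree of each node of the $b$-cut is replaced by a complete binary tree of \emph{small jobs}.

\subsection{Balancing the small subproblems}
Fix a node $v$ of the $b$-cut, and let $d_v=\max\{0,\lceil\log_2(W_v/\tau)\rceil\}$. Put $\varphi(v)=1$, and let each node in the subtree of $v$ divide its value of $\varphi$ equally among its children. Since $r\le k^2$, we have $\varphi(u)\ge(n_u/n_v)^2$. Define
\[
\sigma(u)=\frac12\Big(\varphi(u)+\frac{W_u}{W_v}\Big).
\]
Then $\sigma(v)=1$, and $\sigma$ is additive over children. We can therefore give each node $u$ a half-open segment $S(u)$ of length $\sigma(u)$, such that $S(v)=[0,1)$ and the segments of the children of a node partition its segment. (Laying weights along $[0,1)$ and then bisecting is familiar from alphabetic coding~\cite{GiM}.)

The small jobs of $v$ are the dyadic intervals $I\subseteq[0,1)$ of length $2^{-d}$, for $0\le d\le d_v$. We call $d$ the \emph{level} of $I$. If $d<d_v$, the children of $I$ are its two halves. Let $\Phi(I)$ be the set of maximal nodes $u$ in the subtree of $v$ with $S(u)\subseteq I$. The operands and results of $I$ are those of the nodes in $\Phi(I)$. In particular, $\Phi([0,1))=\{v\}$.

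\begin{lemma}\label{lem:small}
The operands of a small job of level $d$ fit in one packet of $O(1+b2^{-d/2})$ words, and so do its results. If $d<d_v$, opening or closing the job is one task of $O(1+b2^{-d/2})$ operations. If $d=d_v$, running it is one task of $O(\tau)$ operations. Every node in the subtree of $v$ is executed by exactly one small job.
\end{lemma}
\begin{proof}
We first show that $\sum_{u\in\Phi(I)}n_u=O(b2^{-d/2})$. This is clear for $d=0$. For $d>0$ and $u\in\Phi(I)$, we have $(n_u/n_v)^2\le2\sigma(u)\le2^{1-d}$. The parent of $u$ thus has size at most $Kb2^{(1-d)/2}$. Its segment meets $I$ without being contained in $I$, so it has an endpoint of $I$ in its interior. The nodes whose segments contain a given point form a path. All these parents therefore lie on two paths. Sizes at least halve along a path, and a node has at most $K^2$ children, so the claimed sum follows. Lemma~\ref{lem:local} then gives the packet sizes.

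Suppose $d<d_v$, and let $I',I''$ be the halves of $I$. Consider the nodes whose segments lie in $I$ but in neither half. These segments have the midpoint of $I$ in their interior, so the nodes form a possibly empty downward path starting in $\Phi(I)$. The set $\Phi(I')\cup\Phi(I'')$ consists of the other members of $\Phi(I)$ and of the children that hang off this path.

Opening $I$ performs the evaluations along the path and passes the other operands on unchanged. If the path ends in a leaf, the task also multiplies at that leaf and keeps the result in an extra packet. Closing $I$ performs the interpolations along the path in reverse order. The sizes on the path sum to $O(b2^{-d/2})$, which bounds the cost of both tasks.

If $d=d_v$, the job executes the subtrees of the nodes of $\Phi(I)$ one after another. Their segments are disjoint, so $\sum_{u\in\Phi(I)}W_u\le2W_v2^{-d_v}\le2\tau$. Lemma~\ref{lem:local} bounds the cost and the workspace.

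In this way, each node $u$ is executed by the smallest job interval that contains $S(u)$, and by no other.
\end{proof}

Since $1\le2^{d_v}\le1+2W_v/\tau$, the total number $\Lambda$ of leaf jobs satisfies
\begin{equation}\label{eq:Lambda}
P\le\Nb\le\Lambda\le3\Nb.
\end{equation}

\subsection{Distributing the large subproblems}
Packets of $b$ limbs at every level would cost $\Theta(b\log(n/b))$ bandwidth even for a single descent. We avoid this by using shorter packets in the middle of the tree. Let $\delta=\varepsilon/2$. The operands and the result of a large job $v$ are cut into packets of
\begin{equation}\label{eq:lambda}
\lambda_v=\Big\lceil b\cdot\max\big\{(b/n_v)^\delta,\ (n_v/n)^\delta\big\}\Big\rceil\le b
\end{equation}
limbs. At the root, $\lambda_v=b$. Define the \emph{weight} of a large job as $p_v=n_v/\lambda_v\ge1$, and give every small job weight $1$.

If $u$ is a large child of $v$, then $\lambda_u/\lambda_v\in[1/K,K]$. By the locality in Lemma~\ref{lem:local}, each packet written when $v$ is opened or closed depends on $O(1)$ packets, and each packet read contributes to $O(1)$ packets. If instead the children of $v$ lie in the $b$-cut, then $n_v\le Kb$ and $\lambda_v\ge b/K$, so only $O(1)$ packets are involved in all.

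In both cases, opening or closing $v$ takes one step, of length and duration $O(\lambda_v)$. Moreover, for every internal job $x$, large or small, the operands and results of its children occupy $O(p_x)$ packets.

Let $\ell_x$ be the number of leaves of the job tree below $x$, and let $h_x$ be the height of $x$ in that tree. Leaf jobs have $\ell_x=1$ and $h_x=0$. Define $\eta>0$ by $1-\eta=(1+\delta)/(1+\varepsilon)$, and put $\theta=2^{-\eta/2}<1$.

\begin{lemma}\label{lem:weights}
The job tree has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item Every job $x$ satisfies $p_x\le\ell_x^{1-\eta}\le2\theta^{h_x}\ell_x$.
\item Its height is $H=O(\log P)$.
\item The weights along any path from the root to a leaf sum to $O(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a large job $v$, Lemma~\ref{lem:growth}(a) gives $\ell_v\ge N_v(b)\ge(n_v/b)^{1+\varepsilon}$. By~\eqref{eq:lambda}, $p_v\le(n_v/b)^{1+\delta}\le\ell_v^{1-\eta}$. For small jobs this inequality is trivial.

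A downward path from a large job $v$ contains at most $1+\log_2(n_v/b)\le1+\log_2\ell_v$ large jobs. It then enters a complete binary tree with at most $\ell_v$ leaves. Hence $h_x\le1+2\log_2\ell_x$ for large jobs. For small jobs, $h_x=\log_2\ell_x$. In both cases $\ell_x^{-\eta}\le\theta^{h_x-1}\le2\theta^{h_x}$, which completes~(a). The same height bound at the root, with~\eqref{eq:tau} and~\eqref{eq:Lambda}, gives~(b).

By~\eqref{eq:lambda}, a large job also satisfies $p_v\le(n/b)(n_v/n)^{1-\delta}$. Along a path these terms sum to $O(n/b)=O(P)$. The small jobs on the path add at most $H+1$. This proves~(c).
\end{proof}

\subsection{Scheduling the jobs}
Number the leaf jobs from left to right, so that the leaves below any job are consecutive. Let $a_h$ be the least power of two that is at least $(h+1)^2$. Cut the sequence of leaves into \emph{$h$-batches} of $Pa_h$ consecutive leaves; the last batch may be shorter. Every $h$-batch with $h\ge1$ is a union of $(h-1)$-batches.

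For a $0$-batch $J$, the procedure $\textsc{Visit}(0,J)$ runs all the leaf jobs of $J$ in one step. For an $h$-batch $J$ with $h\ge1$, $\textsc{Visit}(h,J)$ proceeds as follows.
\begin{enumerate}[nosep]
\item In one step, open all jobs of height $h$ whose first leaf is in $J$.
\item Call $\textsc{Visit}(h-1,J')$ on the $(h-1)$-batches $J'\subseteq J$, from left to right.
\item In one step, close all jobs of height $h$ whose last leaf is in $J$.
\end{enumerate}

Let $h^*$ be the least $h\in\{1,\dots,H\}$ with $Pa_h\ge\Lambda$, or $H+1$ if there is none. Jobs of height at least $h^*$ are called \emph{top jobs}. No leaf is a top job, and every ancestor of a top job is a top job. The schedule has three phases.
\begin{enumerate}
\item \textbf{Splitting.} Open the large top jobs in decreasing order of $j=\lfloor\log_2(n_v/b)\rfloor$, with one step for each $j$. Then open the small top jobs in increasing order of level, with one step for each level.
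\item \textbf{Recursive multiplication.} Call $\textsc{Visit}(h^*-1,J)$ on all $(h^*-1)$-batches $J$, from left to right.
\item \textbf{Recomposition.} Close the top jobs, reversing the order of phase~1.
\end{enumerate}
When a job is closed, the operands and results of its children, and its extra packet if it has one, are discarded.

\begin{lemma}\label{lem:schedule}
This schedule computes the result of the root, and is a packet program within budget.
\end{lemma}
\begin{proof}
\emph{Order.} Let $y$ be a child of $x$. We must show that $x$ is opened before $y$ starts, and closed after $y$ ends. If both are top jobs, this follows from the order of phases 1 and 3, because $j$ drops by at least one from a large job to a large child. If only $x$ is a top job, it follows from the order of the phases.

Otherwise $h_y<h_x<h^*$. Then $y$ starts during part~2 of the call on the $h_x$-batch that contains its first leaf. The job $x$ is opened in part~1 of that call or of an earlier call. The argument for closing is symmetric.

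\emph{Cost of phase 2.} For $h<h^*$ we have $Pa_h\le\Lambda$, by the choice of $h^*$ and by~\eqref{eq:Lambda}. There are thus at most $2\Lambda/(Pa_h)$ batches for this $h$, and each accounts for at most two steps. The number of steps is at most
\[
\frac{4\Lambda}P\sum_{h\ge0}\frac1{(h+1)^2}=O(\Nb/P).
\]
Each step has length $O(b)$ and duration $O(\tau)$. The total length is $O(b\Nb/P)$ and the total duration is $O(W/P)$.

\emph{Cost of phases 1 and 3.} The index $j$ ranges over $0\le j\le\log_2(n/b)\le\log_2(2P)$, and there are at most $H+1$ levels. These phases therefore have $O(\log P)$ steps. By~\eqref{eq:lambda}, the step for $j$ has length and duration
\[
O\big(1+b2^{-\delta j}+b(2^jb/n)^\delta\big).
\]
By Lemma~\ref{lem:small}, the step for level $d$ has length and duration $O(1+b2^{-d/2})$. Summing the geometric series gives $O(b+\log P)$, which is within budget by~\eqref{eq:b} and~\eqref{eq:tau}.

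\emph{Width.} Call a job \emph{active} from the step that opens it through the step that closes it. A leaf job is active during the step that runs it. The operands and result of the root occupy $O(P)$ packets. Every other packet is an operand or result of a child of an active job, or the extra packet of an active job. It suffices to show that the active jobs have total weight $O(P)$.

Jobs of equal height have disjoint sets of leaves. If top jobs exist, then $\Lambda\le Pa_h$ for all $h\ge h^*$. By Lemma~\ref{lem:weights}(a), all top jobs together weigh at most
\[
\sum_{h\ge h^*}2\theta^h\Lambda\le2P\sum_{h\ge0}a_h\theta^h=O(P).
\]

Other jobs are active only in phase~2. Fix a step of that phase. For $h<h^*$, let $J_h$ be the $h$-batch on which \textsc{Visit} was most recently called. If there has been no such call, no job of height $h$ is active. An active job of height $h$ has its first leaf in $J_h$ or before it, and its last leaf in $J_h$ or after it. It therefore has a leaf in $J_h$.

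Let $J^+$ be the union of $J_{h^*-1}$ and the preceding $(h^*-1)$-batch, if there is one. Every $J_h$ lies in $J^+$, and $|J^+|\le4P(H+1)^2$. An active job of height $h<h^*$ is of one of three kinds.
\begin{enumerate}[label=(\roman*)]
\item All its leaves lie in $J_h$. By Lemma~\ref{lem:weights}(a), such jobs weigh at most $\sum_h2\theta^hPa_h=O(P)$ in total.
\item All its leaves lie in $J^+$, but not all in $J_h$. It is then an ancestor of the first or last leaf of $J_h$, so there are at most two such jobs for each $h$. By Lemma~\ref{lem:weights}(a) and~(b), their total weight is at most
\[
2(H+1)|J^+|^{1-\eta}=O(P^{1-\eta}\log^3P)=O(P).
\]
\item It has a leaf outside $J^+$. It is then an ancestor of the first or last leaf of $J^+$. Such jobs lie on two paths from the root, and weigh $O(P)$ by Lemma~\ref{lem:weights}(c).\qedhere
\end{enumerate}
\end{proof}

The complete algorithm \alg{} repacks the input into packets of $b$ limbs, runs the schedule, and then applies Lemma~\ref{lem:finish}.

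\begin{theorem}\label{thm:cost}
For every recursion tree and every integer $b$ satisfying~\eqref{eq:b}, \alg{} computes $AB$ using $O(b)$ words per processor, with
\[
T=O\Big(\frac WP+\log P\Big),\quad
BW=O\Big(\frac{bN(b)}P+\log P\Big),\quad
L=O\Big(\frac{N(b)}P+\log P\Big).
\]
\end{theorem}
\begin{proof}
Since $\lceil n/P\rceil\le2b$, the input and output blocks are packets, and they are placed $O(1)$ per processor. The initial repacking is within budget. So are the other two parts, by Lemmas~\ref{lem:schedule} and~\ref{lem:finish}. Apply Lemma~\ref{lem:packets}.
\end{proof}

\section{Comparison with communication lower bounds}\label{sec:lower}

\subsection{A lower bound for all oblivious algorithms}
The following is the usual fan-in argument, applied to a suitable digit of the product.

\begin{theorem}\label{thm:log}
For $n\ge3$, every oblivious multiplication algorithm with balanced input has
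\[
BW\ge L\ge\log_2\frac{n-1}{\alpha\lceil n/P\rceil}\qquad\text{and}\qquad T\ge\log_2(n-1).
\]
In particular, all three costs are $\Omega(\log P)$ if $P\le(Kn)^2$ and $P$ exceeds a suitable constant.
\end{theorem}
\begin{proof}
Let $x=s^{n-1}\ge4$, $A=x-1$ and $B=x+2$. Then $x^2\le AB<2x^2$, so digit $2n-2$ of the product is $1$. Lowering any of the $n-1$ nonzero digits of $A$ makes the product at most $x^2-4$, and that digit becomes $0$. This output digit therefore depends on $n-1$ digits of $A$.

After $t$ rounds of communication, the memory of a processor depends on the initial data of at most $2^t$ processors. Hence $2^L\alpha\lceil n/P\rceil\ge n-1$. Operations have at most two arguments, so there is also a chain of at least $\log_2(n-1)$ dependent operations. The last assertion follows from $n/\lceil n/P\rceil\ge\min\{n,P\}/2\ge\sqrt P/(2K)$.
\end{proof}

\subsection{Lower bounds for a given recursion tree}
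A \emph{subcircuit} is a set of vertices of a circuit. Some of them are designated as \emph{sources}, and the others are gates whose arguments all lie in the set.

\begin{definition}\label{def:impl}
Fix a constant $\gamma\ge1$. A multiplication circuit \emph{implements} a recursion tree if each node $v$ has a subcircuit $G_v$ with the following properties.
\begin{enumerate}[label=(I\arabic*)]
\item \emph{Disjointness.} If neither of $u,v$ is an ancestor of the other, then $G_u$ and $G_v$ are disjoint. In particular, each has its own copy of its operands.
\item \emph{Multiplication.} The sources of $G_v$ include two disjoint lists $\mathbf X_v,\mathbf Y_v$ of $\lceil n_v\rceil$ vertices each. Evaluate $G_v$ on its own, with the digits of arbitrary integers $X,Y$ on these lists and $0$ on the other sources. Then $XY$ equals a fixed rational linear combination of the values of the vertices of $G_v$.
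\item \emph{Non-degeneracy.} If $n_v\ge\gamma\log_2n$, then $\mathbf X_v$ takes at least $s^{n_v/2}$ distinct values in the whole circuit, as $A$ and $B$ vary.
\end{enumerate}
\end{definition}

Property (I2) permits ordinary, signed-digit, carry-save and scaled results. An execution is \emph{without recomputation} if it evaluates every gate once. Messages carry values of vertices. The \emph{owner} of a vertex is the processor that evaluates it or initially holds it. A vertex is \emph{sent} if its value is ever transmitted.

\begin{lemma}\label{lem:member}
For every sufficiently large constant $\gamma$, \alg{} is an execution without recomputation of a circuit that implements the given tree.
\end{lemma}
\begin{proof}
Each node is executed once, and each limb has its own circuit. Let the sources of $G_v$ be the words of $A_v$ and $B_v$, and let its gates be all operations performed in the subtree of $v$. Let $\mathbf X_v$ and $\mathbf Y_v$ be the lowest $\lceil n_v\rceil$ digits of the two operands, sign digits excluded. Then (I1) is clear. Property (I2) holds because $R_v/\Delta^{e_v}$ is linear in the stored digits.

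Property (I3) is trivial at the root. Let $v_0,\dots,v_d=v$ be the path from the root to another node, so that $1\le d\le\lceil\log_2n\rceil$. At each $v_t$ with $t<d$, choose a piece $j_t$ that has a nonzero coefficient in the row of $U$ leading to $v_{t+1}$. Put $o_0=0$ and $o_{t+1}=o_t+j_tq'_{v_t}$. Identify limb $i$ of $A_{v_t}$ with position $o_t+i$, and put $E_t=o_t+q_{v_t}$. The piece chosen at $v_t$ occupies positions $[o_{t+1},E_{t+1}-1)$. Since $kq'_{v_t}\le q_{v_t}+k-1$, we have $E_{t+1}\le E_t+K$, and hence $E_t\ge o_d+n_v/g-K(d-t)$.

Let $w=\lfloor n_v/g\rfloor-(K+1)d$, which is positive when $n_v\ge\gamma\log_2n$ and $\gamma$ is large. Since $o_d+w\le E_0-1$, there are $\beta^w$ inputs $A$ whose limbs vanish outside $[o_d,o_d+w)$. Normalization extends the support of a string upward by at most one position. By induction, $A_{v_t}$ is supported in $[o_d,o_d+w+t)$, and for $t<d$ this interval lies inside the chosen piece.

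It follows that $A_v$ is a fixed nonzero multiple of $A/\beta^{o_d}$, and is supported on its lowest $\lfloor n_v/g\rfloor$ limbs. These $\beta^w$ distinct values are determined by $\mathbf X_v$ and by at most $n_v/g\le n_v/4$ signs. So $\mathbf X_v$ takes at least $s^{gw-n_v/4}=s^{3n_v/4-O(\log n)}$ values. This is at least $s^{n_v/2}$ for large $\gamma$.
\end{proof}

Given a partition of $G_v$ into two sides, call a vertex \emph{crossing} if it is an argument of a gate of $G_v$ on the other side.

\begin{lemma}\label{lem:cut}
If one side contains $t$ vertices of $\mathbf X_v$ and the other contains $t$ vertices of $\mathbf Y_v$, then at least $t$ vertices are crossing.
\end{lemma}
\begin{proof}
Let these $2t$ digits vary and set all other sources to $0$. Each of $X$ and $Y$ then ranges over $s^t$ integers. Fix the values of the crossing vertices. Given these values, the first side is determined by $X$ and the second by $Y$, and each side can check on its own that it produces the prescribed values. The pairs $(X,Y)$ that give these values therefore form a rectangle.

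By (I2), $XY=f(X)+f'(Y)$ on this rectangle, for some functions $f,f'$. Hence $(X-X')(Y-Y')=0$ for any two of its points $(X,Y)$ and $(X',Y')$. One side of the rectangle is thus a single value, and the rectangle has at most $s^t$ points. Covering all $s^{2t}$ pairs requires at least $s^t$ assignments to the crossing vertices.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $P_0$ such that the following holds for $P_0\le P\le W$. Every execution without recomputation, with balanced input, of a circuit that implements the tree has
\[
T=\Omega\Big(\frac WP+\log P\Big),\quad
BW=\Omega\Big(\frac{\mu N(\mu)}P+\log P\Big),\quad
L=\Omega\Big(\frac{N(\mu)}P+\log P\Big),
\]
where $\mu=\min\{M,m^*\}$. The constants depend only on the family, $\alpha$ and $\gamma$.
\end{theorem}
\begin{proof}
The terms $\log P$ come from Theorem~\ref{thm:log} and~\eqref{eq:mstar}. The subcircuits of the $W$ leaves are disjoint, and by (I2) each contains a gate. Hence $T\ge W/P$.

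\emph{Case 1: $M\le m^*$.} We claim that every $G_v$ contains at least $n_v/2-M$ sent vertices. Order its vertices by owner and, for each owner, by time of evaluation, with the initially held vertices first. Let $t=\lceil\lceil n_v\rceil/2\rceil$, and take the shortest prefix that contains $t$ vertices of one of the lists $\mathbf X_v,\mathbf Y_v$. The remaining suffix contains at least $t$ vertices of the other list. By Lemma~\ref{lem:cut}, there are at least $t\ge n_v/2$ crossing vertices.

Consider a crossing vertex that is not sent. It has the same owner as a later gate that uses it on the other side. This owner must be the processor $\pi$ at which the prefix ends. The vertex exists at the moment of $\pi$'s computation at which the prefix ends, and it is needed afterwards. As it is neither sent nor recomputed, it is in the memory of $\pi$ at that moment. There are at most $M$ such vertices, which proves the claim.

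By Lemma~\ref{lem:growth}(a), $P\le(Kn/m^*)^2$. So $n>4KM$ if $P_0>16K^4$. The nodes of the $4KM$-cut then have size greater than $4M$, and their subcircuits are disjoint. By the claim, at least $M\cdot N(4KM)$ words are sent, in at least $N(4KM)$ messages. Lemma~\ref{lem:growth}(b) gives $N(4KM)=\Omega(N(M))$. Averaging over the processors yields $BW=\Omega(MN(M)/P)$ and $L=\Omega(N(M)/P)$.

\emph{Case 2: $M>m^*$.} By~\eqref{eq:mstar}, $N(\mu)=O(P)$, so it only remains to prove $BW=\Omega(m^*)$. Lemma~\ref{lem:growth}(a) and~\eqref{eq:mstar} give
\begin{equation}\label{eq:mlarge}
(n/m^*)^{1+\varepsilon}<4K^2P.
\end{equation}
If $m^*<K\gamma\log_2n$, then~\eqref{eq:mlarge} implies $\log n=O(\log P)$, and the bound $BW=\Omega(\log P)$ suffices.

Assume now that $m^*\ge K\gamma\log_2n$. Since $n\ge\sqrt P/K$, the number $m^*$ is large when $P_0$ is large. By~\eqref{eq:mlarge}, we also have $n/P=O(m^*P^{-\varepsilon/(1+\varepsilon)})$. We may therefore assume that $2\alpha\lceil n/P\rceil\le m^*/(4K)$.

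Let $Q\le BW$ be the largest number of words that one processor sends and receives. At most $PQ$ vertices are sent, and the $m^*$-cut has at least $P$ nodes. For one of these nodes $v$, the subcircuit $G_v$ thus contains at most $Q$ sent vertices. Its size satisfies $n_v>m^*/K\ge\gamma\log_2n$. Put $t=Q+1$. If $n_v<3t$, then $Q=\Omega(m^*)$ and we are done, so suppose $n_v\ge3t$.

We claim that some processor $\pi$ owns all but at most $Q$ vertices of $\mathbf X_v$. If not, the processors can be divided into two groups that each own at least $t$ of these vertices. Indeed, if one processor owns at least $t$ of them, take it alone as the first group. Otherwise, add processors to the first group until it owns at least $t$, at which point it owns fewer than $2t$. One of the two groups also owns at least $t$ vertices of $\mathbf Y_v$. Lemma~\ref{lem:cut} now gives $t>Q$ crossing vertices, all of which are sent. This is a contradiction.

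The values owned by $\pi$ are determined by its input digits and by the at most $Q$ words it receives. The list $\mathbf X_v$ is therefore determined by $2Q+2\alpha\lceil n/P\rceil$ digits. By (I3),
\[
n_v/2\le2Q+2\alpha\lceil n/P\rceil\le2Q+n_v/4.
\]
Hence $BW\ge Q\ge n_v/8=\Omega(m^*)$.
\end{proof}

\subsection{Optimality of \alg{}}
\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Choose $c\ge1$ so that the memory in Theorem~\ref{thm:cost} is at most $cb$, and set $b=\min\{\lfloor M/c\rfloor,m^*\}$. By the assumption on $M$ and by~\eqref{eq:mstar}, this $b$ satisfies~\eqref{eq:b}. Moreover $b\le\mu\le2cb$, so $N(b)=O(N(\mu))$ by Lemma~\ref{lem:growth}(b). Theorem~\ref{thm:cost} gives the upper bounds. Theorem~\ref{thm:lower} gives the matching lower bounds, and Lemma~\ref{lem:member} shows that \alg{} belongs to the class they cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
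In a uniform tree with $\omega=\log_kr$, we have $N(m)=r^{\lceil\log_k(n/m)\rceil}=\Theta((n/m)^\omega)$ for $1\le m\le n$. In particular $n^\omega\le W=O(n^\omega)$, and~\eqref{eq:mstar} gives $m^*=\Theta(n/P^{1/\omega})$. Therefore
\[
\frac{N(\mu)}P=\Theta\Big(\frac{n^\omega}{PM^\omega}+1\Big),\qquad
\frac{\mu N(\mu)}P=\Theta\Big(\frac{n^\omega}{PM^{\omega-1}}+\frac n{P^{1/\omega}}\Big).
\]
Substitute these into Theorem~\ref{thm:hybrid}.
\end{proof}

For example, with minimal memory $M=\Theta(n/P)$ and $P\le n$, parallel Karatsuba multiplication takes $O(P^{\log_23-1})$ rounds. This matches the lower bound recalled in Section~\ref{sec:known}, whereas the bound for COPK is $O(P^{\log_23-1}\log^2P)$.

\section{Conclusion}
The factor $\log^2P$ in the latency of parallel standard and Karatsuba multiplication can be removed, at no asymptotic cost in computation, bandwidth or memory. What remains is an additive $\log P$, which balanced input forces on every oblivious algorithm. The same algorithm handles Toom-$k$ and every hybrid recursion tree over a fixed finite family of schemes. Under the assumptions of Theorem~\ref{thm:lower}, the function $N(m)$ of the tree determines all three costs up to constant factors.

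Some questions remain. Our constants depend on the family, so the results do not cover variants of Toom-Cook in which $k$ grows with $n$. The schedule is prepared from the tree in advance, and we do not treat trees that depend on the operands. Finally, Theorem~\ref{thm:lower} allows any linear representation of intermediate results but excludes recomputation, while the bounds of~\cite{BD,DS19} allow recomputation but assume ordinary digits. We leave open a lower bound that allows both.

\end{document}
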